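# The Price of Robustness for Distance-Based Regression on Riemannian Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We find the minimax rate for estimating a twice differentiable regression function at a point of a $d$-dimensional Riemannian manifold, among all estimators that use only the responses and the geodesic distances to that point. The design density is positive and Lipschitz. The errors are symmetric with tail index $\nu<2$, and their distribution is Hölder of order $\alpha\le 1$ in the covariate. Apart from a logarithmic gain in one critical case, the rate is $n^{-\gamma}$ with
$$\gamma=\max\left\{\frac{1+\alpha}{d+2+2\alpha},\ \frac{2\nu}{(d+3)\nu+2}\right\}.$$
For $\alpha<1$ this is polynomially slower than the classical rate $n^{-2/(d+4)}$, which remains attainable when directions are also used.

In the location–scale model, the local $M$-estimators of Henry and Rodriguez can lose the classical rate once their smoothness assumption on the expected derivative of the score is dropped. We construct a distance-based estimator that recovers it for each continuous symmetric error law and each Hölder scale function. For Cauchy errors with a scale that is only bounded above and below, the minimax rate of distance-based estimators is $(\log n/n)^{2/(d+4)}$.

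*AMS Subject Classification:* Primary 62G35, Secondary 62G08, 62C20.

*Key words and phrases:* Minimax Lower Bounds, Robust Estimation, Heavy Tails, Heteroscedasticity, Riemannian Manifolds.

## 1 Introduction

A local average over a ball of radius $h$ has bias of order $h^2$, although the regression function varies by order $h$ over the ball, because opposite directions cancel. A smoother can therefore reach the optimal rate $n^{-2/(d+4)}$ of Stone (1980) knowing only how far each covariate is from the target point. This is convenient on a Riemannian manifold, where Pelletier (2006) obtained that rate with weights built on the geodesic distance.

Robust smoothers replace the average by an $M$-estimator with a bounded score $\Psi$. Härdle and Tsybakov (1988) reported for their Euclidean proposal the same asymptotic bias as for the local average. Henry and Rodriguez (2009) combined bounded scores with Pelletier's weights and with nearest neighbor weights, and obtained the rate $n^{-2/(d+4)}$ for symmetric errors without any moment. Their scale function is only required to be Hölder of order $1/2$. However, their assumption A6 requires the conditional expectation of $\Psi'$ to be twice differentiable in the covariate. For the local average this expectation is constant, so that requirement is void. We ask whether it can be removed, by any method based on distances.

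Earlier results do not settle this question. For bounded responses, Okuno and Shimodaira (2020) and Cao *et al.* (2021) showed that distances suffice for the optimal rate at every order of smoothness, when the design is smooth. Under finite variance, Im and Kurisu (2026) attain $n^{-2/(d+4)}$ by a median of local averages. When the full covariates are used, heavy tails are handled by local polynomial $M$-estimators; see Fan *et al.* (1994) and Chichignoud and Lederer (2014). On the negative side, Fan (1992) showed that the Nadaraya–Watson estimator suffers from variation of the design density. The closest lower bound is that of Cattaneo *et al.* (2025), who proved that distance-based estimators cannot beat the uniform rate $n^{-1/4}$ along an irregular boundary curve in the plane. In both cases the obstruction lies in the design.

In this paper we show that the errors alone create such an obstruction, at an interior point and with a known smooth design, and we compute its exact order. Remote outliers carry almost no information, so a contamination proportion that varies with the direction acts like an unknown rough design. With finite variance, the local average undoes this effect by using the outliers at full strength. With heavier tails, no procedure based on distances can undo it. The lower bound already holds for the contaminated normal errors of Tukey (1960), with at most one percent of contamination.

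We also study the location–scale model, in which the shape of the error law is fixed. The estimators of Henry and Rodriguez (2009) still lose the classical rate without A6, but here the loss can be repaired when the scale is Hölder of any positive order. For Cauchy errors we find the exact cost of weaker moduli of continuity.

Section 2 defines the class of estimators. Section 3 gives the minimax rates under symmetric errors, and Section 4 treats the location–scale model. Section 5 has some final comments. All proofs are in the Appendix.

## 2 Robust estimates based on geodesic distances

### 2.1 Preliminaries

Let $(M,g)$ be a complete Riemannian manifold without boundary, of dimension $d\ge1$, with distance $d_g$. Fix $p\in M$ and a number $0<\rho\le1$ smaller than the injectivity radius at $p$, and put $U=B_\rho(p)$. We write $t=d_g(p,\mathbf x)$. A point $\mathbf x\in U$ is identified with its normal coordinates $\mathbf u=(u_1,\dots,u_d)$, so that $t=\|\mathbf u\|$.

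The volume density $\theta_p$ is the density of the Riemannian volume in these coordinates. It is smooth and positive, $\theta_p(p)=1$, and $\theta_p(\mathbf x)=\theta_{\mathbf x}(p)$ (Besse, 1978, Chapter 6).

We observe $n$ independent copies $(y_i,\mathbf x_i)$ of $(y,\mathbf x)$, where
$$y=r(\mathbf x)+\varepsilon \tag{1}$$
and the conditional distribution $G_{\mathbf x}$ of $\varepsilon$ is symmetric about zero. Throughout, $\mathbf x$ has a fixed density $f$ that is Lipschitz and bounded away from zero on $U$. The Lebesgue density $\bar f=f\theta_p$ of $\mathbf u$ then has the same two properties.

### 2.2 The radial estimators

An estimator of $r(p)$ is called *radial* if it is a measurable function of $(y_1,t_1),\dots,(y_n,t_n)$, where $t_i=d_g(p,\mathbf x_i)$. It may depend on $M$, $p$, $f$ and the class of distributions considered. For a class $\mathcal P$, put
$$R_n(\mathcal P)=\inf_{\hat r\ \text{radial}}\ \sup_{P\in\mathcal P}E_P|\hat r-r(p)|.$$

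The estimators $r_n(p)$ of Henry and Rodriguez (2009) solve
$$\sum_{i=1}^n\frac{1}{\theta_{\mathbf x_i}(p)}K\Big(\frac{t_i}{h}\Big)\Psi\Big(\frac{y_i-r_n(p)}{\sigma_n}\Big)=0. \tag{2}$$
Here $\sigma_n$ is a scale estimator, and $h$ is either a bandwidth or the distance from $p$ to its $k_n$-th nearest covariate. With the local MAD as scale, they are radial whenever $\theta_p$ depends only on $t$. This is the case for Euclidean spaces, cylinders, spheres, and projective and hyperbolic spaces. Local medians, trimmed means, higher order radial kernels and extrapolation in $t$ also give radial estimators.

For the upper bounds we use Huber's loss $\varrho_c$, whose derivative is $\Psi_c(z)=\max\{-c,\min\{c,z\}\}$. Given a bounded weight $W(t)\ge0$ vanishing for $t\ge\rho$ and a tuning function $c(t)\ge5$, let
$$\hat r_{W,c}\in\operatorname*{argmin}_{|a|\le1}\ \sum_{i=1}^nW(t_i)\,\varrho_{c(t_i)}(y_i-a). \tag{3}$$

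## 3 Minimax rates under symmetric errors

For $0\le\alpha\le1$ and $0\le\nu<2$, let $\mathcal P(\alpha,\nu)$ be the class of models (1) that satisfy the following assumptions on $U$.

*S*1. The function $r$ is of class $C^2$ in $\mathbf u$, and $|r|$, $\|\nabla r\|$ and $\|\nabla^2r\|$ are at most $1$.

*S*2. $P(|\varepsilon|>z\mid\mathbf x)\le z^{-\nu}/2$ for all $z\ge1$.

*S*3. $\sup_z|G_{\mathbf u}(z)-G_{\mathbf u'}(z)|\le\|\mathbf u-\mathbf u'\|^\alpha$.

**Remark 3.1.** For $\nu=0$, *S*2 only bounds the conditional MAD, while Cauchy tails correspond to $\nu=1$. For $\alpha=0$, *S*3 is void. Normal or Cauchy errors satisfy *S*3 if their scale is bounded away from zero and is Hölder of order $\alpha$ with a small enough constant.

**Theorem 3.1.** *Let $0\le\alpha\le1$, $0\le\nu<2$ and*
$$\gamma=\max\left\{\frac{1+\alpha}{d+2+2\alpha},\ \frac{2\nu}{(d+3)\nu+2}\right\}.$$
*Then, as $n\to\infty$,*
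$$R_n(\mathcal P(\alpha,\nu))\asymp\begin{cases}(n\log n)^{-1/(d+2)}&\text{if }\alpha=0\text{ and }\nu=2/(d+1),\\ n^{-\gamma}&\text{otherwise.}\end{cases}$$
*The rate is attained by an estimator of the form (3). The lower bound holds on the subclass in which*
$$G_{\mathbf x}=(1-\eta(\mathbf x))\,N(0,1)+\eta(\mathbf x)\,N(0,T^2(\mathbf x)),\qquad 0\le\eta\le1/100.$$

The loss is caused entirely by discarding the directions. The next result, which is of a standard type, is included to make this comparison on the same classes.

**Proposition 3.2.** *A local linear Huber estimator in normal coordinates has risk $O(n^{-2/(d+4)})$ uniformly over $\mathcal P(0,0)$, and hence over every $\mathcal P(\alpha,\nu)$.*

**Remark 3.2.** We have $\gamma<2/(d+4)$ exactly when $\alpha<1$. The two expressions defining $\gamma$ agree at
$$\nu^*=\frac{2(1+\alpha)}{(1-\alpha)d+1+\alpha}.$$
For $\nu<\nu^*$ a fixed bounded score is rate optimal among radial estimators. For $\nu>\nu^*$ our estimator uses a tuning constant that grows with $n$, as in Catoni (2012). In the critical case the tuning constant also grows with the distance, and each dyadic annulus in its range contributes the same order of information.

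On a surface, the classical rate is $n^{-1/3}$. Under Cauchy tails it becomes $n^{-3/10}$ for $\alpha=1/2$ and $n^{-2/7}$ for $\alpha=0$.

The lower bound persists under more smoothness, and for estimators that see more than the distance.

**Theorem 3.3.** *Let $d\ge2$.*

a) *If $\nu<2/(d+1)$, the rate in Theorem 3.1 is unchanged when S1 is strengthened to bound by $1$ all derivatives of $r$ up to any fixed order $\beta\ge2$.*

b) *Let $\mathcal K$ be a closed connected subgroup of $SO(d)$ acting irreducibly on $T_pM$. The rate in Theorem 3.1 is unchanged if the estimator may also use the orbits $\mathcal K\mathbf u_i$ of the covariates in $U$.*

On an irreducible symmetric space, $\theta_p$ is constant on the orbits of the connected isotropy group. Part b) therefore covers the weights in (2) on all such spaces.

## 4 The location–scale model

Suppose now that
$$y=r(\mathbf x)+\sigma(\mathbf x)Z, \tag{4}$$
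where $Z$ is independent of $\mathbf x$ and has a continuous symmetric distribution $F_0$. We begin with the estimators (2), under assumptions that include the scores and kernels of Henry and Rodriguez (2009) satisfying their H1, A1 and H6.

*L*1. $\Psi$ is odd, bounded, strictly increasing and of class $C^2$ with bounded derivatives, and $z\Psi'(z)\le\Psi(z)$ for $z>0$.

*L*2. $K$ is bounded and nonnegative, vanishes on $[1,\infty)$, and satisfies $\int K(\|\mathbf u\|)d\mathbf u>0$.

*L*3. $h_n\to0$, $nh_n^d\to\infty$ and $\sigma_n\xrightarrow{p}\sigma(p)$. For kernel weights, $h_n$ is the bandwidth. For nearest neighbor weights it is defined by $k_n=nf(p)v_dh_n^d$, where $v_d$ is the volume of the Euclidean unit ball.

**Theorem 4.1.** *Assume L1 to L3. Let $Z\sim N(0,1)$ and $0<\alpha\le1$. Suppose that, near $p$, $f$ is constant, $r=u_1$ and $\sigma=1+u_1t^{\alpha-1}$, with $\sigma(p)=1$. Then both families of estimators (2) satisfy*
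$$r_n(p)-r(p)=-(B+o_P(1))\,h_n^{1+\alpha}+(nh_n^d)^{-1/2}X_n,$$
*where $X_n$ has a nondegenerate centered normal limit and, with $\kappa(s)=E\Psi'(sZ)$,*
$$B=-\frac{\kappa'(1)}{\kappa(1)}\,\frac{\int K(\|\mathbf u\|)\|\mathbf u\|^{1+\alpha}d\mathbf u}{d\int K(\|\mathbf u\|)d\mathbf u}>0 .$$

**Remark 4.1.** For $\alpha=1/2$, this model satisfies every distributional assumption of Theorems 4.1 and 4.3 in Henry and Rodriguez (2009) except A6. No choice allowed by *L*1 to *L*3 gives an error $o_P(n^{-3/(2d+6)})$, so A6 cannot be omitted on any manifold.

For $\alpha=1$, A6 holds too. Their bias formula gives zero, because $f\cdot(r-r(p))$ is linear in $\mathbf u$, whereas the bias is $-Bh_n^2$. That formula therefore omits an interaction between $\nabla r$ and $\nabla\sigma$: the term $T_{2n}$ in their proof is not negligible. Such an interaction is implicit in the bias of kernel quantile estimators (Jones and Hall, 1990).

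In model (4) the loss can be repaired by projecting out the derivatives with respect to the scale, in the spirit of Neyman (1959). Let $\psi(z)=\int_0^ze^{-x^2}dx$ and $h=n^{-1/(d+4)}$, and split the sample into two halves. From the first half, compute the solution $\tilde r$ of $\sum_{t_i\le h}\psi(y_i-\tilde r)=0$. From the $N$ observations of the second half with $t_i\le h$, compute
$$\hat S(s)=\frac1N\sum_i e^{-s}\psi\big(e^s(y_i-\tilde r)\big),\qquad \hat k(s)=\frac1N\sum_i\psi'\big(e^s(y_i-\tilde r)\big),\qquad 0\le s\le1 .$$
Let $\hat b_0,\dots,\hat b_m$ be the least squares coefficients of $\hat S$ on $\hat k,\hat k',\dots,\hat k^{(m)}$ in $L^2[0,1]$. Define $\hat r_m=\tilde r+\hat b_0$, with the value $0$ if some step is undefined. This estimator is radial, uses only bounded scores and does not depend on $F_0$.

**Theorem 4.2.** *In model (4), let $r$ be of class $C^2$ near $p$, let $\sigma(p)>0$, and let $|\sigma(\mathbf x)-\sigma(p)|=O(t^\alpha)$ for some $\alpha>0$. If $m\ge1$ and $(m+1)\alpha\ge1$, then for each continuous symmetric $F_0$,*
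$$\hat r_m-r(p)=O_P\big(n^{-2/(d+4)}\big).$$

In particular, $m=1$ restores the rate of Henry and Rodriguez (2009) without A6. Our last result shows that, in the minimax sense, a Hölder condition is needed even when $F_0$ is known.

Let $\omega:(0,\rho)\to(0,1/2]$ be nondecreasing, and suppose that
$$\Lambda(t)=\frac{\log t}{\log\omega(t)}$$
is nonincreasing and at least $1$ for small $t$. Let $\mathcal C(\omega)$ be the class of models (4) in which $Z$ is standard Cauchy, $r$ satisfies *S*1, and $\sigma$ is measurable with $1/2\le\sigma\le2$ and $|\sigma(\mathbf x)-\sigma(p)|\le\omega(t)$ on $U$.

**Theorem 4.3.** *Under these conditions on $\omega$,*
$$R_n(\mathcal C(\omega))\asymp\Big(\frac{\Lambda(1/n)}{n}\Big)^{2/(d+4)} .$$

**Remark 4.2.** For these classes, the classical rate holds if and only if $\omega(t)\le t^\alpha$ near zero for some $\alpha>0$. For constant $\omega$ the rate is $(\log n/n)^{2/(d+4)}$, and the proof of the upper bound then uses only $1/2\le\sigma\le2$. Estimators that use directions pay no logarithm, by Proposition 3.2 applied to $y/2$.

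## 5 Concluding Remarks

With bounded conditional variances, the local average shows that geodesic distances suffice for the rate $n^{-2/(d+4)}$, however the error law varies. Theorem 3.1 shows that this fails for every tail index below two, unless the error law is Lipschitz in the covariate. The polynomial loss is due to changes in the shape of the error law, since Hölder changes of scale can be corrected.

Our results are pointwise and concern rates, not constants. The tuning in Theorem 3.1 uses $\alpha$ and $\nu$, and Theorem 4.2 is not claimed uniformly in $F_0$.

## Appendix

The letter $C$ denotes positive constants that do not depend on $n$, on $\delta$ or on the model within the class. We write $E_t$ for conditional expectation given the distance $t$, and $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, which is jointly convex.

We use Le Cam's method (Tsybakov, 2009, Chapter 2). Suppose that two models have $r(p)=0$ and $r(p)=\delta$, and let $P_0,P_1$ be their laws of $(y,t)$. Then every radial estimator has, in one of them, risk at least
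$$\frac\delta2\int\min(dP_0^n,dP_1^n)\ \ge\ \frac\delta4\Big(1-\frac{H^2(P_0,P_1)}2\Big)^{2n}. \tag{5}$$
For a lower bound of order $\delta$ it is thus enough to show that $H^2(P_0,P_1)=O(1/n)$.

**Proof of Theorem 3.1, lower bound.** The class $\mathcal P(\alpha,0)$ contains $\mathcal P(\alpha,1/(d+1))$, and both have the same claimed rate. So we may assume that $\nu>0$.

*Step 1. The regression functions.* Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. Let $A\ge4$ be a large constant and let $\delta$ be small, depending on $A$. In Steps 1 to 3 the constants $C$ do not depend on $A$. Put
$$h=A\sqrt\delta,\qquad h_0=(A\delta)^{1/(1+\alpha)},\qquad a(t)=\delta\chi(t/h),$$
so that $A\delta\le h_0\le h/2$. On $U$ define
$$r_0=u_1/2,\qquad r_1=u_1/2+a(t). \tag{6}$$
Since $\|\nabla a\|\le C\delta/h$ and $\|\nabla^2a\|\le C/A^2$, both functions satisfy *S*1. For $t\ge h$ the two models will coincide and have standard normal errors.

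Let $v=u_1/t$ and $s(t)=2a(t)\{1-\chi(t/h_0)\}/t$. The function $s$ vanishes outside $[h_0/2,h]$, and
$$0\le s\le\min\{1,2\delta/t\},\qquad |s'|\le C\delta/t^2 .$$
For $t\ge h_0$ we have $r_0=tv/2$ and $r_1=t(v+s)/2$.

*Step 2. Reweighting the directions.* Put $m=d$. Given $t$, the direction $\mathbf u/t$ has a density on the unit sphere that is bounded above and below and Lipschitz in $t$. The matrices $(E_tv^{j+k})_{0\le j,k\le m}$ are therefore Lipschitz in $t$ and uniformly positive definite. Indeed, for $d\ge2$ the first coordinate of a uniform direction has infinite support, and for $d=1$ it takes the $m+1$ values $\pm1$.

Hence there is a unique polynomial $q_t$ of degree at most $m$ with
$$E_t[q_t(v)v^k]=E_t[(v-s)^k-v^k],\qquad 0\le k\le m .$$
By linearity, every polynomial $Q$ of degree at most $m$ satisfies
$$E_t[(1+q_t(v))\,Q(v+s)]=E_tQ(v). \tag{7}$$
The coefficients of $q_t$ are $O(s)$, and their derivatives in $t$ are $O(s+|s'|)$. As $\|\nabla v\|\le1/t$, there is a constant $C_0$ such that
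$$|q_t(v)|\le C_0s,\qquad \|\nabla_{\mathbf u}\,q_t(v)\|\le C\delta/t^2. \tag{8}$$

*Step 3. The error laws.* Take $A\ge800C_0$ and define
$$\eta_0=C_0s,\qquad 1-\eta_1=(1-\eta_0)(1+q_t(v)),\qquad T=\Big(\frac{t}{400C_0\delta}\Big)^{1/\nu}.$$
By (8), $0\le\eta_1\le2\eta_0$, and by (7), $E_t\eta_1=\eta_0$. On $t\ge h_0/2$ we have $T\ge1$ and $\eta_jT^\nu\le1/100$. Model $j$ has regression function $r_j$ and error law
$$(1-\eta_j)N(0,1)+\eta_jN(0,T^2).$$

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. For $z\ge1$,
$$P(|\varepsilon|>z\mid\mathbf x)\le2\phi(1)z^{-2}+\eta_j\min\{1,T^2/z^2\}\le(0.49+\eta_jT^\nu)z^{-\nu},$$
which gives *S*2.

For fixed $z$, the function $G_{\mathbf u}(z)-\Phi(z)=\eta_j\{\Phi(z/T)-\Phi(z)\}$ vanishes for $t\le h_0/2$ and is bounded by $C\delta/h_0$. By (8) and the bound $|\partial_t\Phi(z/T)|\le1/(\nu t)$, its Lipschitz constant is at most $C\delta/h_0^2$. Its Hölder constant of order $\alpha$ is thus at most $C\delta/h_0^{1+\alpha}=C/A$. This gives *S*3 for large $A$, which we now fix.

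*Step 4. The Hellinger distance.* Given $t\le h$, the density of $y$ in model $j$ is $(1-\eta_0)g_j+\eta_0\tilde g_j$, where
$$g_0(y)=E_t\,\phi(y-r_0),\qquad g_1(y)=E_t[(1+q_t(v))\,\phi(y-r_1)] .$$
If $\eta_0>0$, then $t\ge2\delta$, and each $\tilde g_j$ is a probability mixture of laws $N(\mu,T^2)$ with $|\mu|\le t$. Two such laws have squared Hellinger distance at most $t^2/T^2$. By convexity,
$$\eta_0H^2(\tilde g_0,\tilde g_1)\le\eta_0t^2/T^2\le C\delta^2(\delta/t)^{2/\nu-1}\le C\delta^2. \tag{9}$$

For $g_0$ and $g_1$ we use the Hermite expansion familiar from moment matching arguments (see Cai and Low, 2011). Let $\mu=E_tr_0$ and
$$\Delta_k=E_t[(1+q_t(v))(r_1-\mu)^k]-E_t(r_0-\mu)^k .$$
Then $\Delta_0=0$. Since $|r_j-\mu|\le t+\delta\le1$ and $s(t)\,(t+\delta)\le4\delta$, we have
$$|\Delta_k|\le Ck\delta(t+\delta)^{k-1}.$$
Moreover, by (7), $\Delta_k=0$ when $k\le m$ and $t\ge h_0$.

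Jensen's inequality gives $g_0(y)\ge e^{-1/2}\phi(y-\mu)$. Using $\phi(z-b)=\phi(z)\sum_kb^k\mathrm{He}_k(z)/k!$ and the orthogonality of the Hermite polynomials, we get
$$H^2(g_0,g_1)\le\int\frac{(g_1-g_0)^2}{g_0}\le e^{1/2}\sum_{k\ge1}\frac{\Delta_k^2}{k!}\le\begin{cases}C\delta^2,&t<h_0,\\ C\delta^2t^{2m},&t\ge h_0.\end{cases} \tag{10}$$

The distance $t$ has the same law in both models, with density at most $Ct^{d-1}$ on $(0,\rho)$. Thus convexity, (9) and (10) give
$$H^2(P_0,P_1)\le C\Big\{\delta^2h_0^d+\delta^2h^{d+2m}+\delta^{1+2/\nu}\int_{h_0}^ht^{d-2/\nu}dt\Big\}. \tag{11}$$
The first term has order $\delta^{(d+2+2\alpha)/(1+\alpha)}$. It dominates the second, because $m=d$. The third is at most a constant times
$$\begin{cases}\delta^{((d+3)\nu+2)/(2\nu)},&\nu>2/(d+1),\\ \delta^{d+2}\log(1/\delta),&\nu=2/(d+1),\\ \delta^2h_0^d,&\nu<2/(d+1).\end{cases}$$
If $\delta$ is the rate stated in the theorem, all these terms are $O(1/n)$, and (5) applies. □

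**Proof of Theorem 3.1, upper bound.** Put
$$D=\sum_iW(t_i)I(|\varepsilon_i|\le1),\qquad S=\sum_iW(t_i)\Psi_{c(t_i)}(y_i-r(p)),\qquad V=\frac{E[W^2c^{2-\nu}]}{n(EW)^2}.$$
If $|\varepsilon_i|\le1$ and $|a|\le1$, then $|y_i-a|\le3$, which lies in the quadratic part of the loss. So the criterion in (3) is $D$-strongly convex on $[-1,1]$, and
$$D\,|\hat r_{W,c}-r(p)|\le|S|.$$
By *S*2, $ED\ge nEW/2$, and Chebyshev's inequality gives $P(D<nEW/4)\le16V$. Since $\nu<2$, *S*2 also gives $E[\min(\varepsilon^2,c^2)\mid\mathbf x]\le Cc^{2-\nu}$. Hence $\operatorname{Var}S\le C(nEW)^2V$.

To bound $ES$, define
$$\lambda_{\mathbf u}(b)=E[\Psi_c(b+\varepsilon)\mid\mathbf u]=\int_0^bP(|z+\varepsilon|<c\mid\mathbf u)\,dz,\qquad c=c(t).$$
This function is odd and $1$-Lipschitz. For $|b|\le1$, *S*2 and *S*3 imply that
$$|\lambda_{\mathbf u}(b)-\lambda_{-\mathbf u}(b)|\le C|b|\min\{t^\alpha,c^{-\nu}\}.$$
The function $\mu=r-r(p)$ satisfies $|\mu(\mathbf u)|\le t$ and $|\mu(\mathbf u)+\mu(-\mathbf u)|\le t^2$. Also, $|\bar f(\mathbf u)-\bar f(-\mathbf u)|\le Ct$. We pair $\mathbf u$ with $-\mathbf u$ in $ES=n\int W\lambda_{\mathbf u}(\mu(\mathbf u))\bar f(\mathbf u)\,d\mathbf u$. As the estimation error never exceeds $2$, we obtain
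$$E|\hat r_{W,c}-r(p)|\le C\,\frac{E\big[W\,(t^2+t\min\{t^\alpha,c^{-\nu}\})\big]}{EW}+C\sqrt V. \tag{12}$$

Three choices in (12) complete the proof.

i) Take $W=I(t\le h)$, $c=5$ and $h=n^{-1/(d+2+2\alpha)}$. Both terms are $O(h^{1+\alpha})$.

ii) For $\nu>0$, take $W=I(t\le h)$, $c=5h^{-1/\nu}$ and $h=n^{-\nu/((d+3)\nu+2)}$. Both terms are $O(h^2)$.

iii) For $\nu=2/(d+1)$, let $\delta=(n\log n)^{-1/(d+2)}$ and take
$$W=(\delta/t)^dI(\delta\le t\le\sqrt\delta),\qquad c=5\max\{1,t/\delta\}^{1/\nu}.$$
The first term is $O(\delta)$. Since $W^2c^{2-\nu}\le CW$ and $EW\asymp\delta^d\log n$, we also have $V=O(\delta^2)$. □

**Proof of Proposition 3.2.** Let $h=n^{-1/(d+4)}$ and $\mathbf z_i=(1,\mathbf u_i/h)$. Minimize $\sum_{t_i\le h}\varrho_5(y_i-\mathbf b\cdot\mathbf z_i)$ over $\|\mathbf b\|\le2$, and take the first coordinate of a minimizer.

If $|\varepsilon_i|\le1$, the residual is at most $2+2\sqrt2<5$ in absolute value. So the criterion is $D$-strongly convex, where $D$ is the least eigenvalue of $\sum_iI(t_i\le h,|\varepsilon_i|\le1)\mathbf z_i\mathbf z_i^{\mathsf T}$. By Chebyshev's inequality, $D\ge nh^d/C$ outside an event of probability $O(h^4)$.

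At $\mathbf b^*=(r(p),h\nabla r(p))$ we have $|r(\mathbf x_i)-\mathbf b^*\cdot\mathbf z_i|\le h^2$. Since $|\lambda_{\mathbf u}(b)|\le|b|$, the gradient of the criterion at $\mathbf b^*$ has mean $O(nh^{d+2})$, and its variance is $O(nh^d)$. As before, the risk is $O(h^2+(nh^d)^{-1/2})=O(h^2)$. □

**Proof of Theorem 3.3.** Only the lower bounds need a proof.

a) Repeat the construction with $h=A\delta^{1/\beta}$ and $m=\beta d$. The derivatives of $a$ of orders $1,\dots,\beta$ are at most $C/A^\beta$. Step 2 allows any fixed $m$, because $d\ge2$. In (11), the first term still dominates the other two.

b) Replace $E_t$ by conditional expectation given the orbit $\mathcal K\mathbf u$. This is an average over $k\mathbf u$, $k\in\mathcal K$, with density proportional to $\bar f(k\mathbf u)$ with respect to Haar measure.

By irreducibility, the orbit of a unit vector has Haar mean zero and spans $\mathbb R^d$. Its first coordinate is therefore not constant, and by connectedness it fills an interval. By compactness of the sphere, the matrices in Step 2 are again uniformly positive definite. Their entries have gradients $O(1/t)$, which suffices for (8). The other steps are unchanged. □

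**Proof of Theorem 4.1.** Gaussian integration by parts gives $\kappa(s)=E[Z\Psi(sZ)]/s$. Hence $\kappa(1)>0$ and
$$\kappa'(1)=-E\big[Z\{\Psi(Z)-Z\Psi'(Z)\}\big].$$
The integrand is continuous and nonnegative by *L*1. It does not vanish identically, because $\Psi$ is not linear. Thus $B>0$.

Let $h$ be the radius used in (2), and let $N$ be the number of covariates with $t_i<h$. For both families, $h/h_n\to1$ and $N/(nh_n^d)\to f(p)v_d$ in probability. Given $(N,h)$, these $N$ observations are independent, with the law of $(y,\mathbf x)$ conditioned on $t<h$. Write $E^*$ for expectation given $(N,h)$, and
$$S_n(a,s)=\frac1N\sum_{t_i<h}\frac{K(t_i/h)}{\theta_p(\mathbf x_i)}\Psi\Big(\frac{y_i-a}s\Big),\qquad \bar K=\frac1{v_d}\int K(\|\mathbf u\|)d\mathbf u .$$

By *L*1, the summands have bounded derivatives in $s\in[1/2,2]$. Thus $S_n(a,\sigma_n)\xrightarrow{p}\bar K\,E\Psi(Z-a)$ for each $a$, and monotonicity gives $r_n(p)\xrightarrow{p}0=r(p)$. Since $\Psi''$ is bounded, the mean value theorem yields
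$$r_n(p)=\frac{S_n(0,\sigma_n)}{\bar K\kappa(1)+o_P(1)}. \tag{13}$$

The function $E\Psi((r+\sigma Z)/s)$ is smooth in $(r,\sigma,s)$ and odd in $r$. Uniformly for $t<h$ and $s\in[1/2,2]$, it therefore equals
$$\frac rs\,\kappa(1/s)+\frac{r(\sigma-1)}{s^2}\,\kappa'(1/s)+O(h^{1+2\alpha}).$$
As $f$ is constant and the volume density cancels, the first term integrates to zero. Hence, uniformly in $s$,
$$E^*S_n(0,s)=h^{1+\alpha}\Big\{\frac{\kappa'(1/s)}{s^2d\,v_d}\int K(\|\mathbf u\|)\|\mathbf u\|^{1+\alpha}d\mathbf u+o_P(1)\Big\}. \tag{14}$$

Finally, let $Y_n(s)=\sqrt N\{S_n(0,s)-E^*S_n(0,s)\}$. We have $E^*\int_{1/2}^2Y_n'(s)^2ds\le C$. The Cauchy–Schwarz inequality then gives $Y_n(\sigma_n)-Y_n(1)=o_P(1)$. By Lindeberg's theorem, $Y_n(1)$ has a nondegenerate centered normal limit. Together with (13) and (14), this proves the result. □

**Proof of Theorem 4.2.** Let $k(s)=E\exp\{-e^{2s}\sigma^2(p)Z^2\}$. This function is analytic and bounded on the strip $|\operatorname{Im}s|<\pi/4$, so each derivative is bounded on $\mathbb R$. It decreases from $1$ to $0$ along $\mathbb R$.

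We claim that $k,k',\dots,k^{(m)}$ are linearly independent on $[0,1]$. Otherwise, analyticity gives $Q(d/ds)k'=0$ on $\mathbb R$ for some nonzero polynomial $Q$. The Fourier transform of the integrable function $k'$ would then vanish outside a finite set, and hence everywhere. This contradicts $\int k'=-1$.

Put $\tau_i=\log\{\sigma(\mathbf x_i)/\sigma(p)\}$, which is $O(h^\alpha)$ when $t_i\le h$. By symmetry of $Z$, uniformly for $s\in[0,1]$,
$$E\big[e^{-s}\psi(e^s(b+\sigma(\mathbf x_i)Z))\mid\mathbf x_i\big]=b\,k(s+\tau_i)+O(b^2). \tag{15}$$

With probability tending to one, each half of the sample has order $h^{-4}$ covariates in the ball. Evaluate the average score defining $\tilde r$ at $r(p)\pm Ch$, with $C$ large. By (15), its conditional means at these two points have opposite signs and order $h$, while its fluctuations are $O_P(h^2)$. Therefore $\tilde r-r(p)=O_P(h)$.

In the second half, put $\mu_i=r(\mathbf x_i)-\tilde r$ and $\bar k=N^{-1}\sum_ik(\cdot+\tau_i)$. Then $\max_i|\mu_i|=O_P(h)$. Each function $\partial_s^j\psi'(e^sz)$ is bounded and Lipschitz in $z$, uniformly in $s\in[0,1]$. Conditioning on $\tilde r$ and the covariates, we obtain in $L^2[0,1]$
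$$\hat S=\frac1N\sum_i\mu_i\,k(\cdot+\tau_i)+O_P(h^2),\qquad \hat k^{(j)}=\bar k^{(j)}+O_P(h). \tag{16}$$

Define $c_{ij}$ by the power series identity
$$e^{\tau_iz}=\Big(\sum_{j\ge0}c_{ij}z^j\Big)\Big(\frac1N\sum_le^{\tau_lz}\Big).$$
Then $c_{i0}=1$ and $c_{ij}=O(h^{j\alpha})$. Expand $k(\cdot+\tau_i)$ to order $m$ and $\bar k^{(j)}$ to order $m-j$ in the $\tau$'s. The identity matches the coefficients of $k,\dots,k^{(m)}$, and so
$$k(\cdot+\tau_i)=\sum_{j=0}^mc_{ij}\bar k^{(j)}+O(h^{(m+1)\alpha}).$$
The remainder is $O(h)$. With $b_j=N^{-1}\sum_i\mu_ic_{ij}=O_P(h)$, (16) becomes
$$\hat S=\sum_{j=0}^mb_j\hat k^{(j)}+O_P(h^2).$$

The Gram matrix of the $\hat k^{(j)}$ converges in probability to that of the $k^{(j)}$, which is invertible. Hence $\hat b_0=b_0+O_P(h^2)$, that is,
$$\hat r_m=\frac1N\sum_ir(\mathbf x_i)+O_P(h^2).$$
Since $\bar f$ is Lipschitz, $E[r(\mathbf x)\mid t\le h]=r(p)+O(h^2)$. The average differs from this mean by $O_P(hN^{-1/2})$, which concludes the proof. □

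For Theorem 4.3 we need a signed measure with prescribed moments. It is obtained by duality with polynomial approximation, as in Lepski *et al.* (1999). We write $\|\cdot\|$ for the total variation norm of a measure.

**Lemma A.1.** *Let $0<b\le1/100$ and let $J\ge1$ be an integer. There is a signed measure $\Theta$ on $[-b,b]$, of total mass one, such that*
$$\|\Theta\|\le b^{-2J},\qquad \sum_{k\ge1}k^2\Big(\int\xi^{k-1}(1-\xi)^2d\Theta(\xi)\Big)^2\le\frac5J .$$

**Proof.** By Bernstein's inequality, a polynomial of degree $\ell$ bounded by $1$ on $[-b,b]$ is bounded by $(1+\sqrt2)^\ell$ on the complex disc of radius $b$. If $\ell<2J$, Cauchy's estimate bounds its coefficient $a_j$ of $\xi^j$ by $9^Jb^{-j}$. On these polynomials, the functional $\sum_{k=1}^Ja_{k-1}/(kJ)$ thus has norm at most $(9/b)^J$.

The Hahn–Banach and Riesz theorems give a signed measure $\Theta_0$ on $[-b,b]$ with $\|\Theta_0\|\le(9/b)^J$ whose moments $m_k=\int\xi^{k-1}d\Theta_0$ satisfy
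$$km_k=1/J\quad(k\le J),\qquad m_k=0\quad(J<k\le2J).$$
For the remaining moments,
$$\sum_{k>2J}k|m_k|\le(9b)^J\sum_{l\ge0}(2J+1+l)b^l\le4J(0.09)^J\le\frac1{2J}.$$
The measure $(1-\xi)^{-2}\Theta_0$ has mass $\sum_kkm_k\in[1/2,3/2]$. Dividing it by this mass gives $\Theta$. Then $\|\Theta\|\le3(9/b)^J\le b^{-2J}$, and the sum in the statement is at most $4\{1/J+1/(4J^2)\}\le5/J$. □

**Proof of Theorem 4.3.** For small $t'\le t$, the two monotonicity assumptions give
$$\Lambda(t)\le\Lambda(t')\le\Lambda(t)\,\frac{\log t'}{\log t}.$$
Put $\Lambda_n=\Lambda(1/n)$. Then $1\le\Lambda_n\le C\log n$, and $\Lambda(t)\asymp\Lambda_n$ whenever $\log(1/t)\asymp\log n$.

Following McCullagh (1996), we index Cauchy laws by $\zeta=r+\mathrm i\sigma$. The Cauchy density is the Poisson kernel of the upper half plane. Hence $EF(y)=F(\zeta)$ for every bounded analytic function $F$ on that half plane which is continuous up to the real line.

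*Upper bound.* Let $h=(\Lambda_n/n)^{1/(d+4)}$ and $\mathcal Q=[-1,1]+\mathrm i[1/2,2]$. Split the sample into two halves and keep the observations with $t_i\le h$. Outside an event of probability $O(h^4)$, each half keeps at least $nh^d/C$ of them.

Choose $\tilde\zeta\in\mathcal Q$ so that $1/(\tilde\zeta+\mathrm i)$ is closest to the average of $1/(y_i+\mathrm i)$ over the first half. This average is within $h$ of its mean outside an event of probability $O(h^2)$. The map $\zeta\mapsto1/(\zeta+\mathrm i)$ is bi-Lipschitz on $\mathcal Q$, and $h\le\omega(h)$. Thus, off these events, $|\tilde\zeta-\zeta(\mathbf x)|\le C\omega(h)$ for all $t\le h$.

Let $w(\zeta)=(\zeta-\tilde\zeta)/(\zeta-\overline{\tilde\zeta})$ and $\tilde\sigma=\operatorname{Im}\tilde\zeta$, so that
$$\zeta=\tilde\zeta+2\mathrm i\tilde\sigma\sum_{k\ge1}w(\zeta)^k .$$
On $\mathcal Q$ we have $|w|\le q_0$ for an absolute constant $q_0<1$. Therefore, for some constant $C_1$ and all $t\le h$,
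$$|w(\zeta(\mathbf x))|\le\min\{q_0,C\omega(h)\}\le\omega(h)^{1/C_1}.$$
Put $J=\lceil2C_1\Lambda(h)\rceil$ and
$$\Upsilon(y)=\operatorname{Re}\Big\{\tilde\zeta+2\mathrm i\tilde\sigma\sum_{k=1}^Jw(y)^k\Big\}.$$
Since $\omega(h)^{J/C_1}\le h^2$, an observation from the second half satisfies $E[\Upsilon(y)\mid\mathbf x,\tilde\zeta]=r(\mathbf x)+O(h^2)$.

Under the Cauchy law with parameter $\tilde\zeta$, $w(y)$ is uniform on the unit circle, so its powers are orthonormal. Cauchy densities with parameters in $\mathcal Q$ have bounded ratios, and hence $E[\Upsilon^2(y)\mid\mathbf x,\tilde\zeta]\le CJ$. The average of $\Upsilon(y_i)$ over the second half, truncated to $[-1,1]$, thus has risk at most
$$C\{h^2+(J/(nh^d))^{1/2}\}\le Ch^2.$$

*Lower bound.* Let $\delta=(\Lambda_n/n)^{2/(d+4)}$, and take $r_0,r_1$ as in (6), with $h=A\sqrt\delta$. Now let $w(\zeta)=(\zeta-\mathrm i)/(\zeta+\mathrm i)$. All parameters used for $t\le h$ will satisfy $|w(\zeta)|\le1/2$. Given $t$, the density of $w(y)$ with respect to the uniform law on the circle is then at least $1/3$. Let $D_k$ be the difference between the two models of $E_t\,w(y)^k$. By Parseval's identity, the conditional squared Hellinger distance satisfies
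$$H_t^2\le6\sum_{k\ge1}|D_k|^2. \tag{17}$$

Where $\sigma=1$ in both models, $|D_k|\le C\delta k2^{-k}$, and so $H_t^2\le C\delta^2$. If $\Lambda$ is bounded, taking $\sigma\equiv1$ already proves the result. Otherwise, put
$$h_0=\delta^{3/4},\qquad b=\omega(h_0)/100,\qquad J=\lfloor\Lambda(h_0)/60\rfloor\asymp\Lambda_n ,$$
and take $\Theta$ from Lemma A.1. Since $\omega\le1/2$, we have $b\ge\omega(h_0)^8$, and so
$$\|\Theta\|\le\delta^{-12J/\Lambda(h_0)}\le\delta^{-1/5}.$$
Let $\Pi=|\Theta|/\|\Theta\|$. On the annulus $h_0\le t\le h$, define
$$L(\mathbf x)=a(t)\,\frac{r_0-E_tr_0}{\operatorname{Var}_t(r_0)} .$$
Then $E_tL=0$ and $E_t(Lr_1)=a(t)$. As $\operatorname{Var}_t(r_0)\ge t^2/C$, we also have $|L|\le C\delta/t\le C\delta^{1/4}$. For large $n$, it follows that
$$\Pi^0_{\mathbf x}=\Pi,\qquad \Pi^1_{\mathbf x}=\Pi+L(\mathbf x)(\Theta-\Pi)$$
are probability measures.

We first let the scale be random, independently for each observation. In model $j$, on the annulus, $\sigma=(1+\xi)/(1-\xi)$ with $\xi\sim\Pi^j_{\mathbf x}$. Elsewhere $\sigma=1$. On the annulus $|\sigma-1|\le3b\le\omega(t)$.

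Put $F_k(r,\xi)=w(r+\mathrm i\sigma)^k$. Direct differentiation gives
$$\partial_rF_k(0,\xi)=\frac{k}{2\mathrm i}\,\xi^{k-1}(1-\xi)^2,\qquad |\partial_r^2F_k|\le Ck^22^{-k}.$$
On the annulus,
$$D_k=E_t\int\{F_k(r_1,\xi)-F_k(r_0,\xi)\}\,d\Pi+E_t\Big[L\int F_k(r_1,\xi)\,d(\Theta-\Pi)\Big].$$
Expand both terms at $r=0$. Their linear parts are $a\int\partial_rF_k(0,\xi)\,d\Pi$ and $a\int\partial_rF_k(0,\xi)\,d(\Theta-\Pi)$. Therefore
$$D_k=\frac{a(t)\,k}{2\mathrm i}\int\xi^{k-1}(1-\xi)^2d\Theta+O\big(\delta h\|\Theta\|k^22^{-k}\big).$$
By (17) and Lemma A.1, $H_t^2\le C\delta^2(1/J+\delta^{3/5})\le C\delta^2/J$ on the annulus. Integrating in $t$,
$$H^2(P_0,P_1)\le C\delta^2(h_0^d+h^d/J)\le C\delta^{2+d/2}/\Lambda_n=C/n .$$

It remains to pass to scale functions. Partition the annulus into finitely many small cells and choose a point $\mathbf x'$ in each. Make $\xi$ constant on each cell, with independent values drawn from $\Pi^j_{\mathbf x'}$. This defines a prior on $\mathcal C(\omega)$ under which $r(p)=j\delta$.

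Keep $n$ fixed and let the diameters of the cells tend to zero. The probability that two covariates share a cell tends to zero, and $L$ is uniformly continuous on the annulus. Hence the law of the radial sample under the prior converges in total variation to $P_j^n$. The maximal risk is at least the average of the two Bayes risks, so (5) still bounds it from below. □
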